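# A Short Proof of the Gaussian Limit behind the Maximum-likelihood Filter, under Nonsingular Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum likelihood (ML) filter treats the likelihood of a sensor network as a Gaussian function of the state. Marelli and Fu stated four conditions under which the standardized likelihood should tend to a Gaussian function as the network grows. We show that their statement is false as printed, because it allows the limiting information matrix to be singular. Assuming that this matrix is nonsingular, we obtain their conclusion, uniformly on compact sets, from one classical Taylor expansion and without two of the four conditions. For identical scalar sensors with unit Gaussian noise and a smooth increasing response satisfying a growth bound, the added assumption is necessary as well as sufficient. We also prove their application to quantizers with at least two levels, where no added assumption is needed.

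**Keywords:** sensor networks, maximum likelihood, Laplace approximation, singular information.

## 1. INTRODUCTION

In a sensor network, many devices observe a common state, often through non-linear measurements. The exact Bayesian tracker then has no closed form in general, even when the state evolves linearly. The method of [Wang et al., 2012], known as the *ML filter*, summarizes the measurements at each instant by an ML estimate and a covariance matrix, and passes these to a Kalman filter. This amounts to replacing the likelihood function (LF) by a Gaussian function.

The main result of [Marelli and Fu, 2014, Th. 2] asserts that, under four conditions (G1)–(G4), the standardized LF does converge to a Gaussian function. Its proof is deferred to a journal version, which we take to be [Marelli et al., 2015]. The full text of the latter was not available to us. We therefore cannot compare our proof with theirs, and our counterexamples concern only the 2014 statement.

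Expanding a log-likelihood about its maximum goes back to Laplace. It is the local step in proofs of posterior normality such as [Walker, 1969, Chen, 1985]. The closest modern treatment we know is [Miller, 2021, Ths. 4–6], which also argues one outcome at a time. It obtains convergence of the posterior in total variation from a positive definite limiting Hessian, a cubic bound on the Taylor remainder and a tail condition.

In this paper we show that the local step is all that is needed. The proof uses no third derivative, tail estimate or integration, and neither (G1) nor (G4). The expansion itself is not new. Our contribution is to reduce the theorem to it, and to identify a missing hypothesis: the limiting information matrix must be assumed nonsingular. **Without this hypothesis the printed theorem is false**, so what we prove is the corrected statement. We also give a limit that remains valid under the printed hypotheses alone.

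Section 2 recalls the setting and the original claim. Section 3 contains the main result and its complete proof. Section 4 shows that the added hypothesis cannot be removed, Section 5 treats quantized measurements, and Section 6 concludes. The appendix is used only in Sections 4 and 5.

*Notation:* We write $C_2(\mathbb R^d)$ for the twice continuously differentiable functions, $\nabla$ and $\nabla^2$ for gradient and Hessian, and $\|\cdot\|$ for the Euclidean and operator norms. For a symmetric matrix, $A>0$ means positive definite, and $A^{1/2}$ is then its positive definite square root. Expectation is $\mathcal E$, the density of $\mathcal N(\mu,\Sigma)$ is $g_{\mu,\Sigma}$, and w.p.1 abbreviates "with probability one".

## 2. PROBLEM DESCRIPTION

Fix a time instant and condition on the true state at that instant. Let $Y_N$ collect the measurements of $N$ sensors, and let $L_N(x)=\mathcal P(Y_N|x)$ be the LF, with $L_N\in C_2(\mathbb R^d)$. The ML filter uses

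$$
\mu_N=\arg\max_{x\in\mathbb R^d}L_N(x),\qquad
\Sigma_N=-L_N(\mu_N)\left[\nabla^2L_N(\mu_N)\right]^{-1}. \tag{1}
$$

The original statement presupposes that these exist. We need this only w.p.1 for all large $N$. The limit in question is

$$
\lim_{N\to\infty}\frac{L_N(\mu_N+\Sigma_N^{1/2}x)}{L_N(\mu_N)}
\overset{\text{w.p.1}}{=}\exp\left(-\frac{x^Tx}{2}\right),
\qquad\text{for every }x\in\mathbb R^d. \tag{2}
$$

Where $L_N>0$, put

$$
\Xi_N=\frac1N\log L_N,\qquad J_N=-\nabla^2\Xi_N .
$$

We have $L_N(\mu_N)>0$, since otherwise $L_N$ would vanish identically and the inverse in (1) would not exist. At a maximum the gradient is zero and the Hessian is negative semidefinite. Hence (1) gives

$$
\nabla\Xi_N(\mu_N)=0,\qquad J_N(\mu_N)=(N\Sigma_N)^{-1}>0. \tag{3}
$$

**Definition 1.** Stochastic functions on a set $\mathcal D$ form a *continuous and strongly uniformly convergent* (CSUC) sequence if they are continuous and, w.p.1, converge uniformly on $\mathcal D$.

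The claim of [Marelli and Fu, 2014, Th. 2] is that (2) follows from these conditions:

- **(G1)** The function $\bar\Xi=\lim_N\mathcal E\{\Xi_N\}$ has a unique maximizer $x_\star$.
- **(G2)** $\mu_N\to x_\star$ w.p.1.
- **(G3)** On some compact set $\mathcal D$ having $x_\star$ in its interior, $\Xi_N$ is real-valued, $\Xi_N$ and $\nabla\Xi_N$ converge w.p.1, and $\nabla^2\Xi_N$ is CSUC.
- **(G4)** W.p.1, each $\nabla^2L_N^{1/N}$ is square integrable, and $\sup_{N,x}\|\nabla^2L_N^{1/N}(x)\|<\infty$.

Under (G3), let $J$ be the uniform limit of $J_N$ on $\mathcal D$. We call $J_\star=J(x_\star)$ the *limiting information matrix*.

## 3. MAIN RESULT

**Theorem 2.** Let $L_N$, $\mu_N$ and $\Sigma_N$ be as in Section 2, and let (G2) and (G3) hold for some $x_\star\in\mathbb R^d$. Then:

(a) W.p.1, uniformly for $z$ in compact sets,

$$
\lim_{N\to\infty}\frac{L_N(\mu_N+z/\sqrt N)}{L_N(\mu_N)}
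=\exp\left(-\frac{z^TJ_\star z}{2}\right). \tag{4}
$$

(b) If $J_\star$ is nonsingular, then (2) holds, and w.p.1 the convergence is uniform for $x$ in compact sets.

**Proof.** Fix an outcome for which the limits in (G2) and (G3) hold. Since the continuous functions $J_N$ converge uniformly near $x_\star$,

$$
J_N(\xi_N)\to J_\star\qquad\text{whenever }\xi_N\to x_\star. \tag{5}
$$

Let $z_N\to z$. For large $N$, the segment from $\mu_N$ to $\mu_N+z_N/\sqrt N$ lies in the interior of $\mathcal D$. As $\nabla\Xi_N(\mu_N)=0$, Taylor's formula gives a point $\xi_N$ on this segment with

$$
\log\frac{L_N(\mu_N+z_N/\sqrt N)}{L_N(\mu_N)}
=-\frac12\,z_N^TJ_N(\xi_N)z_N. \tag{6}
$$

By (5), the right-hand side tends to $-z^TJ_\star z/2$.

If $J_\star$ is nonsingular, then $J_\star>0$ by (3) and (5). Given $x_N\to x$, choose

$$
z_N=\sqrt N\,\Sigma_N^{1/2}x_N=J_N(\mu_N)^{-1/2}x_N\;\to\;J_\star^{-1/2}x .
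$$

The limit of (6) is then $-x^Tx/2$.

In both cases we have convergence to a continuous limit along every convergent sequence of arguments, which is equivalent to uniform convergence on compact sets. ∎

**Remark 3.** Suppose that the limit of $\Xi_N$ on $\mathcal D$ is $\bar\Xi$, as when a law of large numbers applies. Then (G3) permits differentiating the limit twice, so $J_\star=-\nabla^2\bar\Xi(x_\star)$, and the added hypothesis reads $\nabla^2\bar\Xi(x_\star)<0$. It does not follow from (G1), because a unique maximum can have zero curvature. Nor does it follow from $\Sigma_N>0$, because positive definite matrices can have a singular limit.

## 4. CASE STUDY: SENSOR NETWORK WITH A MONOTONE RESPONSE

We now give a family of networks that all satisfy (G1)–(G4), and in which Theorem 2(b) covers exactly the cases where (2) is true. Let $d=1$, let $x_\star$ be the true state, and let

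$$
y_n=\phi(x_\star)+v_n ,
$$

with independent $v_n\sim\mathcal N(0,1)$. Assume that $\phi\in C_2(\mathbb R)$ is strictly increasing and that, for some constant $C$,

$$
|x|+|\phi'(x)|+|\phi''(x)|\le C\,(1+|\phi(x)|),\qquad x\in\mathbb R. \tag{7}
$$

In particular, $\phi$ is a bijection of $\mathbb R$.

**Theorem 4.** In this network, $\mu_N$ and $\Sigma_N>0$ exist for all $N$ w.p.1, conditions (G1)–(G4) hold, and $J_\star=\phi'(x_\star)^2$. Moreover, (2) holds if and only if $J_\star\neq0$.

**Proof.** *Step 1 (existence).* Let $\bar y_N$ be the mean of $y_1,\dots,y_N$. Put $s_N^2=\frac1N\sum_{n\le N}(y_n-\bar y_N)^2$ and $u_N=\phi-\bar y_N$. Then

$$
L_N^{1/N}=a_Ne^{-u_N^2/2},\qquad a_N=(2\pi)^{-1/2}e^{-s_N^2/2}\le1, \tag{8}
$$

so that

$$
\mu_N=\phi^{-1}(\bar y_N),\qquad \Xi_N'=-u_N\phi',\qquad J_N=(\phi')^2+u_N\phi''. \tag{9}
$$

The critical values of a continuously differentiable function on $\mathbb R$ form a Lebesgue null set [Sard, 1942]. Since $\bar y_N$ has a density, w.p.1 we have $\phi'(\mu_N)\ne0$ for all $N$. Thus $\Sigma_N=1/(N\phi'(\mu_N)^2)$ exists and is positive.

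*Step 2 (the four conditions).* Up to an additive constant, $\bar\Xi(x)=-(\phi(x)-\phi(x_\star))^2/2$, which gives (G1). By the strong law of large numbers, $\bar y_N\to\phi(x_\star)$ and $s_N^2\to1$ w.p.1. Then (8) and (9) give (G2), (G3) with $\mathcal D=[x_\star-1,x_\star+1]$, and the value of $J_\star$.

For (G4), note that

$$
(L_N^{1/N})''=a_N\left[(u_N^2-1)(\phi')^2-u_N\phi''\right]e^{-u_N^2/2}.
$$

W.p.1 the sequence $\bar y_N$ is bounded, so the left-hand side of (7) is at most $C'(1+|u_N(x)|)$, with $C'$ independent of $N$ and $x$. Hence $(1+|x|)\,|(L_N^{1/N})''(x)|$ is at most a constant times $(1+|u_N|)^5e^{-u_N^2/2}$, and is therefore bounded in $N$ and $x$. Both parts of (G4) follow.

*Step 3 (a consequence of (2)).* If $J_\star\ne0$, Theorem 2 gives (2). Conversely, assume (2), and define the increasing bijections

$$
F_N(x)=\sqrt N\left[\phi(\mu_N+\Sigma_N^{1/2}x)-\bar y_N\right].
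$$

The ratio in (2) equals $\exp(-F_N(x)^2/2)$, and $F_N(x)$ has the sign of $x$. Hence, w.p.1, $F_N(x)\to x$ for all rational $x$. By Lemma 8, $F_N^{-1}$ tends to the identity uniformly on compact sets.

Put $Z_N=\sqrt N(\bar y_N-\phi(x_\star))$, and consider the deterministic function

$$
\rho(s)=\phi^{-1}(\phi(x_\star)+s)-x_\star .
$$

Each $Z_N$ is $\mathcal N(0,1)$, so the sequence is bounded in probability. Therefore, for $k=1,2$,

$$
\Sigma_N^{-1/2}\rho(k/\sqrt N)=F_N^{-1}(k-Z_N)-F_N^{-1}(-Z_N)\to k
$$

in probability. Taking the quotient, which is not random, we get

$$
\rho(1/\sqrt N)\big/\rho(2/\sqrt N)\to1/2. \tag{10}
$$

*Step 4 (necessity).* Let $\beta_j=\rho(2^{-j})$, a positive sequence tending to zero. By (10) with $N=4^j$, we have $\beta_j/\beta_{j-1}\to1/2$. The ratio test then gives $2^j\beta_j^2\to0$. If $\phi'(x_\star)$ were zero, Taylor's formula would give

$$
2^{-j}=\phi(x_\star+\beta_j)-\phi(x_\star)=O(\beta_j^2),
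$$

a contradiction. Hence $J_\star\neq0$. ∎

**Remark 5.** The simplest counterexample is $\phi(x)=x^3$ with $x_\star=0$. This is a standard example of singular information; see [Rotnitzky et al., 2000] for the general theory. Here Steps 3 and 4 can be replaced by the identity

$$
\frac{L_N(\mu_N+\Sigma_N^{1/2}x)}{L_N(\mu_N)}
=\exp\left[-\frac12\left(x+\frac{x^2}{3Z_N}+\frac{x^3}{27Z_N^2}\right)^2\right].
$$

For $x\ne0$, the law of the right-hand side is independent of $N$ and is not a point mass. Thus (2) fails even in probability.

**Remark 6.** Drawing the state from a nondegenerate Gaussian law, as in the tracking model, does not rescue the printed claim. Take a compact, nowhere dense set $\mathcal C\subset\mathbb R$ of positive measure. Let $\phi'$ be a smooth nonnegative function that vanishes exactly on $\mathcal C$ and equals one outside a bounded interval. Then $\phi$ is strictly increasing and satisfies (7). If (2) held under the joint law, Fubini's theorem would give it, at all rational $x$, for almost every $x_\star$. Steps 3 and 4 exclude this for every $x_\star\in\mathcal C$.

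## 5. CASE STUDY: SENSOR NETWORK WITH FINITE QUANTIZERS

The application in [Marelli and Fu, 2014, Th. 4] is unaffected by the missing hypothesis. We derive it directly from (6), which avoids having to show that $J_N$ converges.

Let $x_\star\in\mathbb R^d$ be the true state, and let $-\infty=b_0<b_1<\dots<b_K=\infty$. Sensor $n$ reports the index $k_n$ of the cell $(b_{k-1},b_k]$ containing $c_n^Tx_\star+v_n$, where the $v_n\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. We take $K\ge2$, since for $K=1$ the LF is constant and $\Sigma_N$ is undefined.

**Theorem 7.** Suppose that $\sup_n\|c_n\|<\infty$ and $\lim_N\frac1N\sum_{n=1}^Nc_nc_n^T>0$. Then, w.p.1, $\mu_N$ and $\Sigma_N$ exist for all large $N$, $\mu_N\to x_\star$, and (2) holds uniformly on compact sets.

The consistency argument in Step 2 is the usual one for concave criteria; compare [Newey and McFadden, 1994, Th. 2.7].

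**Proof.** *Step 1 (curvature).* After rescaling $c_n$ and $b_k$, assume $\sigma=1$. Put

$$
\lambda_k(z)=\log\int_{b_{k-1}}^{b_k}g_{z,1}(\xi)\,d\xi .
$$

These functions are smooth, and $\lambda_k''<0$ by Lemma 9. Hence $\Xi_N(x)=\frac1N\sum_{n\le N}\lambda_{k_n}(c_n^Tx)$ is concave, with

$$
J_N(x)=-\frac1N\sum_{n=1}^N\lambda_{k_n}''(c_n^Tx)\,c_nc_n^T .
$$

Let $\mathcal B$ be the closed unit ball about $x_\star$. For $x\in\mathcal B$, all the numbers $c_n^Tx$ lie in one compact interval. So there are $\kappa,M>0$ such that, for large $N$ and all $x,x'\in\mathcal B$,

$$
J_N(x)\ge\kappa I,\qquad\|J_N(x)-J_N(x')\|\le M\|x-x'\|. \tag{11}
$$

*Step 2 (consistency).* The vectors $\lambda_{k_n}'(c_n^Tx_\star)c_n$ are independent and uniformly bounded. They have mean zero, as follows by differentiating $\sum_ke^{\lambda_k}=1$. The strong law of large numbers gives $\nabla\Xi_N(x_\star)\to0$ w.p.1.

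Fix such an outcome and $0<r\le1$. For large $N$, on the sphere $\|x-x_\star\|=r$,

$$
\Xi_N(x)-\Xi_N(x_\star)\le r\|\nabla\Xi_N(x_\star)\|-\kappa r^2/2<0 .
$$

By concavity, the difference is also negative outside the sphere. The global maximum is therefore attained inside it. By (11), the maximizer is unique and $\Sigma_N$ exists. Since $r$ was arbitrary, $\mu_N\to x_\star$.

*Step 3 (the limit).* Let $x$ range over a compact set, and put $z_N=J_N(\mu_N)^{-1/2}x$. Then $\|z_N\|\le\|x\|/\sqrt\kappa$ and $z_N^TJ_N(\mu_N)z_N=x^Tx$. Taylor's formula (6) applies, with $\|\xi_N-\mu_N\|\le\|z_N\|/\sqrt N$, so $\xi_N\in\mathcal B$ for large $N$. From (11),

$$
\left|\log\frac{L_N(\mu_N+\Sigma_N^{1/2}x)}{L_N(\mu_N)}+\frac{x^Tx}{2}\right|
\le\frac{M\|x\|^3}{2\kappa^{3/2}\sqrt N}\to0 .\qquad∎
$$

## 6. CONCLUSION

When the limiting information matrix is nonsingular, the Gaussian limit of the standardized LF follows from one Taylor expansion. The only other inputs are convergence of the ML estimate and local uniform convergence of the Hessians. Nonsingularity cannot be omitted, even under all of (G1)–(G4), but nothing has to be added in the quantized network of Section 5. Like the original theorem, these results describe the LF near its maximum. Convergence of the whole posterior would also require control of its tails.

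## Appendix A. LEMMAS

**Lemma 8.** Let $F_N$ be increasing bijections of $\mathbb R$ with $F_N(x)\to x$ for every rational $x$. Then $F_N^{-1}(s)\to s$ uniformly on compact sets.

**Proof.** Fix a rational $\epsilon>0$ and an integer $j$. For large $N$, we have $F_N((j-1)\epsilon)<j\epsilon$ and $F_N((j+2)\epsilon)>(j+1)\epsilon$. Hence $|F_N^{-1}(s)-s|<2\epsilon$ on $[j\epsilon,(j+1)\epsilon]$. Finitely many such intervals cover any compact set. ∎

The next fact is well known for grouped Gaussian data; see [Pratt, 1981].

**Lemma 9.** Let $-\infty\le a<b\le\infty$, with at least one endpoint finite, and let $\lambda(z)=\log\int_a^bg_{z,1}(\xi)\,d\xi$. Then $\lambda''<0$ on $\mathbb R$.

**Proof.** Let $p=e^{-\lambda(z)}g_{z,1}$, a probability density on $(a,b)$, with mean $m\in(a,b)$ and variance $V$. Differentiating under the integral gives $\lambda'=m-z$ and $\lambda''=V-1$. Since $p'(\xi)=-(\xi-z)p(\xi)$, integration by parts yields

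$$
V=\int_a^b(\xi-m)(\xi-z)p(\xi)\,d\xi=1-(b-m)p(b)-(m-a)p(a)<1,
$$

where the term at an infinite endpoint is zero. ∎

## REFERENCES

- C.-F. Chen. On asymptotic normality of limiting density functions with Bayesian implications. *Journal of the Royal Statistical Society, Series B*, 47(3):540–546, 1985.
- D. Marelli and M. Fu. Asymptotic optimality of the maximum-likelihood filter for Bayesian tracking in sensor networks. *19th IFAC World Congress*, 2014.
- D. Marelli, M. Fu, and B. Ninness. Asymptotic optimality of the maximum-likelihood Kalman filter for Bayesian tracking with multiple nonlinear sensors. *IEEE Transactions on Signal Processing*, 63(17), 2015. doi:10.1109/TSP.2015.2440220.
- J.W. Miller. Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research*, 22, 2021. arXiv:1907.09611.
- W.K. Newey and D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics*, 4:2111–2245, 1994.
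- J.W. Pratt. Concavity of the log likelihood. *Journal of the American Statistical Association*, 76(373):103–106, 1981.
- A. Rotnitzky, D.R. Cox, M. Bottai, and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 6(2):243–284, 2000.
- A. Sard. The measure of the critical values of differentiable maps. *Bulletin of the American Mathematical Society*, 48:883–890, 1942.
- A.M. Walker. On the asymptotic behaviour of posterior distributions. *Journal of the Royal Statistical Society, Series B*, 31(1):80–88, 1969.
- X. Wang, M. Fu, and H. Zhang. Target tracking in wireless sensor networks based on the combination of KF and MLE using distance measurements. *IEEE Transactions on Mobile Computing*, 11(4):567–576, 2012.
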